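# Efficiency in polynomial time for longitudinal generalized linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a coefficient of a marginal generalized linear model can be estimated in polynomial time, when the covariates are high-dimensional and the within-subject covariance may depend on all of them. We assume boundedly many visits and active covariates, moment and density conditions on the responses, and a root-$n$ preliminary estimator that finds the active set. Any estimator based on $n$ subjects can then be converted, using $O(n)$ subjects and $O(n^2)$ calls to it, into a working covariance whose expected sandwich variance exceeds the estimator's local maximum risk by at most $\varepsilon$. Hence, up to an arbitrarily slowly growing factor in the sample size, the polynomial-time efficiency bound is attained by generalized estimating equations (GEE). This bound need not be the classical one. Assuming that learning parities with noise is hard, we give logistic models in which exchangeable GEE is optimal among polynomial-time estimators, although exhaustive search reduces the variance by an arbitrarily large constant factor. In the same models we find the sharp thresholds for selecting a single active covariate, with and without the time restriction.

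*Keywords:* Generalized estimating equations; Longitudinal data; Oracle property; Semiparametric efficiency; Computational complexity

## 1. Introduction

Marginal generalized linear models are the usual description of longitudinal data when the mean response is of interest and the dependence within subjects is a nuisance. They are fitted by the generalized estimating equations (GEE) of Liang and Zeger (1986), in which a working covariance replaces the true one. The working covariance does not affect consistency, but it determines the variance.

We consider $n$ independent subjects, each observed at $m$ visits. Subject $i$ has response $Y_i=(y_{i1},\ldots,y_{im})^T$. Its covariates $X_i$ consist of vectors $x_{it}\in\mathbb R^p$ and possibly further baseline variables. For a known function $g$,

$$E(y_{it}\mid X_i)=g(\beta^Tx_{it}),\qquad t=1,\ldots,m. \tag{1.1}$$

We condition on all of $X_i$, as non-diagonal working covariances require (Pepe and Anderson, 1994). No model is imposed on $\Sigma(X_i)=\mathrm{Cov}(Y_i\mid X_i)$, which may depend on covariates whose coefficients are zero.

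Chamberlain (1987) showed that the efficiency bound in (1.1) is the variance of GEE with the true covariance. Robinson (1987) and Newey (1990) attained it in fixed dimension by estimating the weights nonparametrically. Young and Shah (2024) minimized the sandwich variance over a chosen class of weights. Zhou and Zhang (2026) learned a covariance that depends on a few covariates selected from many. Ritov and Bickel (1990) and Robins and Ritov (1997) showed that information bounds can be unattainable when the data say too little about a nuisance function.

Work on variable selection has concentrated on the oracle property of Fan and Li (2001). Wang et al. (2012) established it for penalized GEE. Li et al. (2013), following Ueki (2009), obtained it from smooth-threshold GEE, with the aim of keeping the computation light. The oracle in these results uses the same working correlation as the procedure. They therefore leave open whether some other feasible method, perhaps unrelated to estimating equations, has a smaller variance. Computational lower bounds are known for sparse principal components (Berthet and Rigollet, 2013) and for regression with ill-conditioned designs (Zhang et al., 2014; Gao and Aragam, 2025). Those bounds concern rates. We know of none for the asymptotic variance in a regular problem where the root-$n$ rate is easy to attain.

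This paper determines what polynomial time permits, under conditions (C1)–(C3) below.

First, every estimator can be turned into a GEE that is as good, up to any fixed $\varepsilon$, at the cost of a constant factor in the sample size and a polynomial factor in time (Theorem 1). The estimator is used as a black box and need not be regular or asymptotically linear. The polynomial-time efficiency bound is therefore the least sandwich variance among working covariances that can be learned in polynomial time, up to a slowly growing factor in the sample size (Theorem 2).

Second, a single GEE competes with all polynomial-time estimators at once, if it is given slightly more subjects and slightly more than polynomial time (Corollary 2).

Third, under standard hardness assumptions the polynomial-time bound can exceed Chamberlain's bound, even when the latter is statistically attainable (Theorem 3). In the same models there is a range of signal strengths in which one active covariate among independent candidates can be found by exhaustive search but not in polynomial time.

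The closest precedent for Theorem 1 is Klaassen (1987). He showed that a locally asymptotically linear estimator in a fixed model yields a consistent estimator of its own influence function, and we borrow the idea of recovering that function by averaging. His result assumes the linear expansion and does not address computation or growing dimension. We also borrow the idea of improving a surrogate distribution until a given algorithm cannot tell it from the truth. It comes from Trevisan et al. (2009), Hébert-Johnson et al. (2018) and Dwork et al. (2021), and Marcussen et al. (2025) applied it to tests based on many samples. Our updates are the projected gradient steps of Zinkevich (2003).

Section 2 defines the risk and constructs the working covariance. Section 3 states the main results, and Section 4 gives the tuning constants and the algorithm. Section 5 contains two examples and Section 6 some remarks. The proofs are in the Appendix.

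## 2. Methodology

Throughout, $p\to\infty$, $m$ is fixed and $n=n_p\to\infty$. Let $\mathcal P_p$ be a class of laws of $(X,Y)$ satisfying (1.1). Write $\mathcal A=\{j:\beta_j\ne0\}$. The target is $\beta_1$, with $1\in\mathcal A$. Let $\mu(x)$ be the mean vector, $D(x)=\partial\mu(x)/\partial\beta_{\mathcal A}^T$, and $u=(1,0,\ldots,0)^T\in\mathbb R^{|\mathcal A|}$. For a working covariance $V(x)$, put

$$H_V=E(D^TV^{-1}D),\qquad a_V=V^{-1}DH_V^{-1}u,\qquad \sigma^2(V,P)=E(a_V^T\Sigma a_V). \tag{2.1}$$

Thus $\sigma^2(V,P)$ is the sandwich variance that appears in the oracle property. Chamberlain's bound is $\sigma_*^2(P)=\sigma^2(\Sigma,P)$.

We compare general estimators by their local maximum risk. Let $\mathcal N_{n,K}(P)$ be the set of pairs $(P',\beta')$ such that:

- $P'$ has the same covariate distribution as $P$;
- $P'$ satisfies (1.1) with coefficient $\beta'$, which is supported on $\mathcal A$;
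- $|\beta'-\beta|\le Kn^{-1/2}$ and $|dP'/dP-1|\le Kn^{-1/2}$.

For an estimator $T$ based on $n$ subjects, define

$$R_{n,K}(T,P)=\sup_{(P',\beta')\in\mathcal N_{n,K}(P)}E_{P'}\min\{n(T-\beta_1')^2,K\}. \tag{2.2}$$

An algorithm is *polynomial* if its running time is bounded by a polynomial in $p$. Arithmetic operations, comparisons, square roots, uniform random draws and evaluations of $g$ and $g'$ count as single steps. Sample sizes and the length of $X$ are polynomially bounded, and sample sizes are computable in polynomial time.

A *learner* uses a training sample to produce a function $\hat V(x)$. Its values are symmetric matrices with eigenvalues in a fixed compact subinterval of $(0,\infty)$. The learner is polynomial if training and evaluation both are.

Let $\tilde\beta$ be a preliminary estimator with support $\tilde{\mathcal A}$, and let $\tilde\mu$ and $\tilde D$ be evaluated at $\tilde\beta$. The *GEE estimator* associated with a learner vanishes off $\tilde{\mathcal A}$ and satisfies

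$$\hat\beta_{\tilde{\mathcal A}}=\tilde\beta_{\tilde{\mathcal A}}+\Big\{\sum_i\tilde D_i^T\hat V_i^{-1}\tilde D_i\Big\}^{-1}\sum_i\tilde D_i^T\hat V_i^{-1}(Y_i-\tilde\mu_i). \tag{2.3}$$

The sums run over the subjects not used to train $\hat V$. This is one scoring step of the smooth-threshold equations of Li et al. (2013), with thresholds equal to zero on $\tilde{\mathcal A}$ and one elsewhere.

We now construct a learner from an arbitrary estimator $T$. The learner keeps a surrogate $\pi$ for the conditional law of $Y$. It perturbs the data in the direction that would be least favourable if $\pi$ were true, and records how $T$ responds to a single subject. If $T$ does better than the GEE built from $\pi$, this response exposes an error in $\pi$, which is then corrected.

**Cells.** For discrete responses, the cells are the possible values of $Y$ in $[-N,N]^m$. For continuous responses, they are the cubes of side $1/d$ that tile $[-N,N]^m$, with integers $N\ge1$ and $d\ge2$. Cell $j=1,\ldots,J$ has centre $\bar y_j$ and counting or Lebesgue measure $\lambda_j$, and $\nu_j$ is the uniform law on it. For a probability vector $\pi$, put

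$$V(\pi)=\sum_j\pi_j(\bar y_j-\tilde\mu)(\bar y_j-\tilde\mu)^T .$$

With the constants $C_0$ and $\Gamma_1$ of Section 3, let $\mathcal Q(x)$ be the polytope of probability vectors satisfying

$$\sum_j\pi_j\bar y_j=\tilde\mu(x),\qquad \operatorname{tr}V(\pi)\le C_0+m,\qquad \pi_j\ge\tfrac12e^{-\Gamma_1}\lambda_j\ \text{ for cells in }[0,1]^m. \tag{2.4}$$

The last two constraints give $\Lambda^{-1}I\preceq V(\pi)\preceq\Lambda I$, where $\Lambda=\max(C_0+m,32e^{\Gamma_1})$.

**Estimating function.** In round $l$ we have $\pi_l(x)\in\mathcal Q(x)$ and $V_l(x)=V\{\pi_l(x)\}$. Let $\hat H_l$ be the average of $\tilde D^TV_l^{-1}\tilde D$ over $n$ fresh subjects. Put $\hat h_l=\hat H_l^{-1}u$ if $\hat H_l\succeq(2C_0\Lambda)^{-1}I$, and $\hat h_l=u$ otherwise. Define

$$\xi_{lj}(x)=\hat h_l^T\tilde D(x)^TV_l(x)^{-1}\{\bar y_j-\tilde\mu(x)\}. \tag{2.5}$$

**Perturbation.** Draw $\tau$ uniformly from $[0,L]$ and take a pool of $2n$ fresh subjects. Replace each response, independently with probability $\eta$, by a draw from the mixture of the $\nu_j$ with weights $\pi_{lj}\{1+\tau\xi_{lj}/(\eta\sqrt n)\}$. The pool then has conditional law

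$$P_\tau(\cdot\mid x)=(1-\eta)P(\cdot\mid x)+\sum_j\pi_{lj}(x)\{\eta+\tau n^{-1/2}\xi_{lj}(x)\}\nu_j. \tag{2.6}$$

This step requires no knowledge of $P$.

**Response of $T$.** Let $\psi$ be $\sqrt n(T-\tilde\beta_1)$ clipped to $[-B,B]$. Draw and store one point $Y^{(j)}\sim\nu_j$ for each cell. Also draw and store $n$ independent replicates. Each replicate consists of a random subset of $n-1$ subjects from the pool, a random ordering of $n$ subjects, and a random seed for $T$. Let $\psi_r(x,y)$ be the value of $\psi$ when the subject $(x,y)$ is added to replicate $r$. Put

$$\hat\varphi_{lj}(x)=\frac{\sqrt n}{n}\sum_{r=1}^n\{\psi_r(x,Y^{(j)})-\psi_r(x,Y^{(1)})\}. \tag{2.7}$$

**Update.** With Euclidean projection, and products of vectors taken coordinatewise, set

$$\pi_{l+1}(x)=\operatorname{Proj}_{\mathcal Q(x)}\big[\pi_l(x)+\gamma\,\xi_l(x)\{\xi_l(x)-\hat\varphi_l(x)\}\big]. \tag{2.8}$$

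The constants $N,d,L,\eta,B,\gamma$ and the number of rounds $M$ are specified in Section 4.1.

## 3. Asymptotic properties

The following conditions are to hold uniformly over $p$ and $P\in\mathcal P_p$, with constants $C_0\ge1$ and $\Gamma_N\ge1$.

**(C1)** The function $g$ is twice continuously differentiable. The size of $\mathcal A$, the active coefficients and the active covariates are bounded by $C_0$, and $E(D^TD)\succeq C_0^{-1}I$.

**(C2)** The response space is $\mathbb R^m$, $\{0,1,2,\ldots\}^m$ or $\{0,\ldots,q\}^m$ with $q\ge1$, and $E(|Y|^4\mid X)\le C_0$. On the part of this space in $[-N,N]^m$, the conditional log-density of $Y$ is bounded in absolute value by $\Gamma_N$. In the continuous case it is also $\Gamma_N$-Lipschitz there.

**(C3)** At each sample size considered there is a polynomial estimator $\tilde\beta$ with
$$\lim_{C\to\infty}\limsup_{p\to\infty}\sup_{P\in\mathcal P_p}P\big(\tilde{\mathcal A}\ne\mathcal A\ \text{ or }\ \sqrt n|\tilde\beta-\beta|>C\big)=0 .$$

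Condition (C2) covers Gaussian responses with uniformly bounded and uniformly nonsingular covariances. It also covers binary responses whose joint probabilities stay away from zero, and it allows unbounded counts. Condition (C3) asks only for selection consistency and the root-$n$ rate, so the preliminary estimator may use working independence.

**Theorem 1** (*Reduction to GEE*). *Assume (C1)–(C3). For every $\varepsilon>0$ there are a constant $K$ and a learner with the following properties. The learner uses at most $Kn$ subjects and has black-box access to an arbitrary, possibly randomized, estimator $T$ based on $n$ subjects. It calls $T$ at most $Kn^2$ times in training and $Kn$ times per evaluation, and its other work is polynomial. For all large $p$, simultaneously for all $T$ and all $P\in\mathcal P_p$,*

$$E\,\sigma^2(\hat V,P)\le R_{n,K}(T,P)+\varepsilon. \tag{3.1}$$

Define the two polynomial-time bounds

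$$v_{\rm all}(n)=\inf_T\sup_K\limsup_{p}\sup_{P\in\mathcal P_p}R_{n,K}(T,P),\qquad v_{\rm GEE}(n)=\inf_{\hat V}\limsup_p\sup_{P\in\mathcal P_p}E\,\sigma^2(\hat V,P).$$

The infima are over polynomial estimators and polynomial learners that use at most $n$ subjects.

**Theorem 2** (*The polynomial-time efficiency bound*). *Assume (C1)–(C3).*

*(i) If a learner uses $o(n)$ of the $n$ subjects, then for every $K$ the estimator (2.3) satisfies*
$$\limsup_p\sup_{P\in\mathcal P_p}\{R_{n,K}(\hat\beta_1,P)-E\,\sigma^2(\hat V,P)\}\le0 .$$

*(ii) If $n'/n\to\infty$, however slowly, then*
$$v_{\rm GEE}(n')\le v_{\rm all}(n)\qquad\text{and}\qquad v_{\rm all}(n')\le v_{\rm GEE}(n).$$

In particular, the two bounds coincide when each is minimized over polynomial sample sizes satisfying (C3).

Call $T$ *efficient* if $\limsup_p\sup_P\{R_{n,K}(T,P)-\sigma_*^2(P)\}\le0$ for every $K$. Learning the optimal weights is the classical route to efficiency. The next result shows that there is no computational shortcut around it.

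**Corollary 1.** *Assume (C1)–(C3). If a polynomial efficient estimator exists, then for every $\varepsilon>0$ a polynomial learner with $O(n)$ subjects achieves $\sup_PE|a_{\hat V}(X)-a_\Sigma(X)|^2\le\varepsilon$ for all large $p$. Conversely, if a polynomial learner with $o(n)$ subjects makes this supremum tend to zero, then (2.3) is polynomial and efficient.*

We now show that $v_{\rm all}$ can exceed Chamberlain's bound. Let $F_\omega$, $\omega\in\Omega_p$, be laws of a baseline vector $z$ and a sign $\ell$. Put $f_\omega(z)=E(\ell\mid z)$.

**(H1)** The set $\Omega_p$ is finite and $\log(p|\Omega_p|)=o(n)$. The law of $f_\omega(z)$ is the same for all $\omega$ and $p$. It has mean zero and is not a point mass.

**(H2)** There are a prior on $\Omega_p$ and a law $F_0$, under which $\ell$ is a fair sign independent of $z$, with the following property. For every polynomial test, the acceptance probabilities on $n$ draws from $F_\omega$, with $\omega$ drawn from the prior, and on $n$ draws from $F_0$ differ by $o(1)$.

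Take $m=2$. Let the covariates $x_{tj}$, $t=1,2$, $j\le p$, be independent fair signs, independent of $(z,\ell)$. One covariate $j_0$ is active, with coefficient $b$. Put $w_t=2y_t-1$, $\theta=\tanh(b/2)$ and $\kappa=1-\theta^2$, and let

$$P(w\mid x,z,\ell)=\tfrac14\{(1+\theta x_{1j_0}w_1)(1+\theta x_{2j_0}w_2)+\kappa(\rho+\alpha\ell)w_1w_2\}. \tag{3.2}$$

Here $\rho$ and $\alpha>0$ are fixed rational numbers with $|\rho|+\alpha<e^{-|b|}$, which makes the probabilities positive. The sign $\ell$ is not observed. Given $X=(x,z)$, this is a marginal logistic model with correlation $r_\omega(z)=\rho+\alpha f_\omega(z)$. Define

$$I_0=\frac1{2(1-\rho^2)},\qquad I_*=E\,\frac1{2\{1-r_\omega(z)^2\}}.$$

Strict convexity gives $I_*>I_0$.

**Theorem 3** (*A computational gap*). *Assume (H1) and (H2), and consider model (3.2) with $\omega$ unknown.*

*(i) Let $j_0=1$ and let $b\ne0$ be a fixed rational number. Then $v_{\rm all}(n)=1/(\kappa I_0)$, and GEE with exchangeable working correlation $\rho$ attains this value. Without the time restriction the corresponding infimum is Chamberlain's bound $1/(\kappa I_*)$, and it is attained.*

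*(ii) Let $j_0$ be unknown and $b^2=\vartheta(\log p)/n$, with $\vartheta>0$ rational. If $\vartheta>2/I_0$, a polynomial rule based on the exchangeable GEE score finds $j_0$ with probability tending to one, uniformly in $(j_0,\omega)$. If $\vartheta<2/I_0$, the worst-case success probability of every polynomial rule tends to zero. Without the time restriction, the same statements hold with threshold $2/I_*$, the successful rule using a learned correlation.*

In part (i) the estimator may know the active set, so the oracle itself cannot be efficient in polynomial time. The reductions behind Theorem 3 only sample from four-point distributions. The theorem therefore also holds in the usual bit model of computation, if (H2) is assumed in that model.

## 4. Issues in practical implementation

### 4.1. Tuning parameter selection

Fix $\varepsilon\in(0,1/2)$. Take $N$, $d$ and $c$ from Lemma 1 in the Appendix. By (C3), choose $C_\varepsilon$ so that the event

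$$\mathcal E=\{\tilde{\mathcal A}=\mathcal A,\ \sqrt n|\tilde\beta-\beta|\le C_\varepsilon\}$$

has probability at least $1-\varepsilon$ for large $p$. Let $A$ be a constant that bounds all $|\xi_{lj}(x)|$ on $\mathcal E$. Set

$$L=\varepsilon^{-1},\qquad \eta=ALn^{-1/2},\qquad B=C_\varepsilon+2C_0\Lambda L,$$
$$G=2JA^2(A^2+4B^2+8B^2/c),\qquad M=\lceil2G/\varepsilon^2\rceil,\qquad \gamma=\{2/(MG)\}^{1/2}.$$

Apart from the factor $n^{-1/2}$ in $\eta$, these depend only on $\varepsilon$ and the constants in (C1)–(C3). Rounding them to nearby rational numbers does not affect the proof.

The local risk of a general estimator involves its bias and cannot be read off the data. A sandwich variance can be estimated. Competing learners can thus be compared empirically, and combining this with the universal search of Levin (1973) removes the need to choose $T$ or $\varepsilon$.

**Corollary 2.** *Assume (C1)–(C3). Let $n'/n\to\infty$, and let $q_p\to\infty$ be computable in polynomial time. There is a single GEE estimator $\hat\beta_1$, using $n'$ subjects and time at most $p^{q_p}$ for large $p$, with the following property. For every polynomial $T$ and every $\varepsilon>0$ there is a $K$ such that, for all $K'$,*
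$$\limsup_p\sup_{P\in\mathcal P_p}\{R_{n',K'}(\hat\beta_1,P)-R_{n,K}(T,P)\}\le\varepsilon .$$

### 4.2. Iterative algorithm

*Step 1.* Compute $\tilde\beta$ from $n$ subjects. Let $\pi_1(x)$ be the projection of the origin on $\mathcal Q(x)$.

*Step 2.* Compute $\hat h_l$ from $n$ fresh subjects, and draw a pool of $2n$ further subjects with law (2.6).

*Step 3.* Store the replicates in (2.7), and define $\pi_{l+1}$ by (2.8).

*Step 4.* Repeat Steps 2 and 3 for $l=1,\ldots,M$. Return $\hat V=V_l$ for a uniformly chosen $l$.

If an operation is undefined at some $x$, we skip it and put $\hat V(x)=I$. For large $p$ this happens only outside $\mathcal E$.

The algorithm uses $(3M+1)n$ subjects. To evaluate $\pi_l$ at a new $x$, we run through the stored rounds. This takes at most $MJn$ calls to $T$, together with $M$ projections on a polytope of fixed dimension. Training needs $3Mn$ such evaluations, which gives the counts in Theorem 1.

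## 5. Examples

**Example 1** (*An interaction in the correlation*). Let $z$ be uniform on $\{\pm1\}^p$ and $k=\lceil p^{1/3}\rceil$. Let $\Omega_p$ consist of the nonempty sets of at most $k$ coordinates. The sign $\ell$ equals $\prod_{j\in\omega}z_j$, flipped with a fixed probability $\delta\in(0,1/2)$. Then (H1) holds whenever $k\log p=o(n)$, so $n$ may be much smaller than $p$.

Take the prior to be uniform on the nonempty subsets of $\{1,\ldots,k\}$. Then (H2), for every polynomially bounded $n$, follows from the standard assumption that parities with constant noise cannot be distinguished from random labels in polynomial time (Blum et al., 1994). The best known algorithms take time $2^{O(k/\log k)}$ (Blum et al., 2003).

The correlation takes the two values $\rho\pm\alpha(1-2\delta)$. Let $\rho=1/2$, and let $\alpha\uparrow1/2$, $\delta\downarrow0$ and $b\to0$ subject to the positivity constraint. Then $I_*/I_0\to\infty$, so the gap can be any constant factor. Table 1 gives values computed from the formulas of Theorem 3.

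**Table 1.** Variances (multiplied by $\kappa$) and selection thresholds for $\vartheta$ in Example 1, with $\rho=0.5$.

| Correlations | Variance, polynomial | Variance, unrestricted | Threshold, polynomial | Threshold, unrestricted |
|---|---|---|---|---|
| 0.3, 0.7 | 1.5 | 1.307 | 3 | 2.615 |
| 0.1, 0.9 | 1.5 | 0.638 | 3 | 1.275 |
| 0.05, 0.95 | 1.5 | 0.355 | 3 | 0.711 |
| 0.01, 0.99 | 1.5 | 0.078 | 3 | 0.156 |

Some complexity assumption is unavoidable in this example. If $\mathrm P=\mathrm{NP}$, the exhaustive search used in the proof of Theorem 3 takes polynomial time.

**Example 2** (*A smooth sparse index*). Let $\omega$ be a unit vector with $k=\lceil p^{1/3}\rceil$ nonzero entries, each equal to $\pm k^{-1/2}$. Let $\ell$ be a fair sign. Draw $z$ from $N(0,I+\omega\omega^T)$ if $\ell=1$, and from $N(0,I)$ otherwise. Then

$$r_\omega(z)=\rho+\alpha\tanh\{(\omega^Tz)^2/8-(\log2)/4\}.$$

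With $n=\lceil p^{1/2}\rceil$, condition (H1) holds. Condition (H2) follows from the conjecture that a sparse spike of constant strength cannot be detected in polynomial time when $k\ll\sqrt p$ and $n$ is polynomially smaller than $k^2$ (see Berthet and Rigollet, 2013; Ding et al., 2024).

## 6. Concluding remarks

Under (C1)–(C3), restricting attention to GEE costs no efficiency in polynomial time, apart from a slowly growing factor in the sample size. The limit on efficiency is set by how much of the covariance can be learned in that time. Under (H1) and (H2), a misspecified exchangeable correlation can already reach this limit.

The results have several limits. The constants in Theorem 1 are large, and the algorithm is meant as a reduction rather than as a method for data analysis. We do not know whether the extra factor in the sample size can be removed. The numbers of visits and of active covariates are bounded. The neighbourhoods in (2.2) restrict only the mean, so for nonbinary responses the results do not cover estimators that rely on a correct variance function. Finally, the sharp selection thresholds are proved only for model (3.2).

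## Appendix. Proof of the theorems

By (C2), the eigenvalues of $\Sigma(x)$ are bounded above and away from zero. The lower bound holds because the density is at least $e^{-\Gamma_1}$ on the part of the response space in $[0,1]^m$.

**Lemma 1.** *For every $\varepsilon\in(0,1/2)$ there are $N$, $d$ and $c>0$ such that the following hold for all $P$ and $x$.*

*(a) $\nu_j\le c^{-1}P(\cdot\mid x)$ for every $j$.*

*(b) If $|\tilde\mu(x)-\mu(x)|\le c$, there is $\pi^\circ(x)\in\mathcal Q(x)$ with*
$$\sum_j\pi_j^\circ\nu_j\le(1+\varepsilon)P(\cdot\mid x),\qquad \|V(\pi^\circ)-\Sigma(x)\|\le\varepsilon .$$

**Proof.** Take $d\ge2N^3\Gamma_N$. Let $\bar\pi_j$ be the probability of cell $j$ given $X=x$ and $Y\in[-N,N]^m$. Let $\bar y$ and $S$ be the mean and covariance of the centres under $\bar\pi$.

By the fourth moment bound, the box has probability $1-O(N^{-4})$, and
$$|\bar y-\mu|=O(N^{-3}),\qquad \|S-\Sigma\|=O(N^{-2}).$$
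Within a cell the density varies by a factor $1+O(N^{-3})$. For large $N$ the matrix $S^{-1}$ is bounded. Put

$$\pi_j^\circ=\bar\pi_j\{1+(\bar y_j-\bar y)^TS^{-1}(\tilde\mu-\bar y)\}.$$

If $c\le N^{-3}$, the factor in braces is $1+O(N^{-2})$. So $\pi^\circ$ is a probability vector with mean $\tilde\mu$, and $\|V(\pi^\circ)-\Sigma\|=O(N^{-2})$. On the box, the density of $\sum_j\pi_j^\circ\nu_j$ is within a factor $1+O(N^{-2})$ of that of $P(\cdot\mid x)$. For large $N$ this proves (b), including the constraints (2.4). Part (a) holds once $c\le e^{-\Gamma_N}\min_j\lambda_j$. □

**Proof of Theorem 1.** We show that the algorithm of Section 4.2 satisfies (3.1) with $C\varepsilon$ in place of $\varepsilon$. Here and below, $C$ denotes constants that do not depend on $\varepsilon$. Rescaling $\varepsilon$ then gives the theorem. Terms written $O(\cdot)$ or $o(1)$ may depend on $\varepsilon$, but they are uniform in $T$ and $P$.

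Write $R=R_{n,K}(T,P)$, with $K$ chosen below. Every $V$ with eigenvalues in $[\Lambda^{-1},\Lambda]$ has $\sigma^2(V,P)\le C$. We may therefore assume $R\le C$, and the complement of $\mathcal E$ contributes at most $C\varepsilon$. We condition on $\tilde\beta$ and work on $\mathcal E$.

Write $E_X$ for expectation over an independent covariate vector, and $\langle\cdot,\cdot\rangle$ for the inner product on $\mathbb R^J$. In Parts 1–4 we fix a round, condition on the earlier rounds and on $\hat h_l$, and drop the index $l$.

*Part 1: the perturbed laws are close to the model.* By (2.4) and (2.5),
$$\sum_j\pi_j\xi_j=0,\qquad \sum_j\pi_j\xi_j\bar y_j=\tilde D\hat h .$$
Since $\tau|\xi_j|\le\eta\sqrt n$, (2.6) is a probability law. Its mean is
$$\mu+\eta(\tilde\mu-\mu)+\tau n^{-1/2}\tilde D\hat h .$$

Let $\beta_\tau=\beta+\tau n^{-1/2}\hat h$, with $\hat h$ extended by zeros off $\mathcal A$. By (C1), the mean prescribed by (1.1) at $\beta_\tau$ exceeds the mean of $P_\tau$ by a vector $e(x)=O(n^{-1})$. Define

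$$P_\tau^*=P_\tau+\sum_j\pi_j(\bar y_j-\tilde\mu)^TV^{-1}e\;\nu_j .$$

For large $p$ this is a probability law, and it satisfies (1.1) exactly with coefficient $\beta_\tau$. By Lemma 1(a),
$$dP_\tau^*/dP=1+O(n^{-1/2}),\qquad dP_\tau^*/dP_\tau=1+O(n^{-1}).$$
Hence $(P^*_\tau,\beta_\tau)\in\mathcal N_{n,K}(P)$ for a constant $K$ depending on $\varepsilon$. We also take $K\ge4B^2$, and large enough for the counts in Section 4.2.

The chi-squared divergence between $P_\tau^*$ and $P_\tau$ is $O(n^{-2})$. Their $n$-fold products are therefore at total variation distance $O(n^{-1/2})$.

Put $\zeta_\tau=\sqrt n(\beta_{\tau,1}-\tilde\beta_1)$. Since $|\hat h|\le2C_0\Lambda$, we have $|\zeta_\tau|\le B$. Clipping then gives $(\psi-\zeta_\tau)^2\le\min\{n(T-\beta_{\tau,1})^2,4B^2\}$. Consequently

$$E_{P_\tau}(\psi-\zeta_\tau)^2\le R+o(1),\qquad 0\le\tau\le L. \tag{A.1}$$

*Part 2: an averaged influence function.* Let $\bar\psi$ be the average of $\psi$ over seeds and orderings. By Jensen's inequality it also satisfies (A.1). Its Hoeffding (1948) decomposition under $P_\tau$ has orthogonal components $\psi^{(k)}$, and

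$$\sum_{k=1}^n\binom nk\|\psi^{(k)}\|^2=\operatorname{Var}_{P_\tau}\bar\psi\le\min\{R+o(1),B^2\}. \tag{A.2}$$

Put $\varphi^\tau=\sqrt n\,\psi^{(1)}$, and define

$$\varphi_j(x)=\frac1L\int_0^L\!\!\int\varphi^\tau(x,y)\,\nu_j(dy)\,d\tau .$$

By (A.2), $E_{P_\tau}(\varphi^\tau)^2\le R+o(1)$. Jensen's inequality, Lemma 1(b) and the bound $P_\tau\ge(1-\eta)P$ now give

$$E_X\langle\pi^\circ,\varphi^2\rangle\le(1+\varepsilon)R+o(1). \tag{A.3}$$

Let $F(\tau)=E_{P_\tau}\bar\psi$, which is a polynomial in $\tau$. Differentiate the product measure, using (2.6) and the symmetry of $\bar\psi$. This gives
$$F'(\tau)=E_X\sum_j\pi_j\xi_j\int\varphi^\tau(X,y)\,\nu_j(dy).$$
By (A.1), $|F(\tau)-\zeta_\tau|\le\sqrt R+o(1)$. Also $\zeta_L-\zeta_0=Lu^T\hat h$. Integrating over $[0,L]$, we obtain

$$E_X\langle\pi,\xi\varphi\rangle=\frac{F(L)-F(0)}L\ge u^T\hat h-C\varepsilon-o(1). \tag{A.4}$$

*Part 3: comparison with the GEE.* Put $\chi=\xi(\xi-\varphi)$ and $\tilde H=E_X(\tilde D^TV^{-1}\tilde D)$. Then $E_X\langle\pi,\xi^2\rangle=\hat h^T\tilde H\hat h$, so (A.4) yields

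$$E_X\langle\pi,\chi\rangle\le\hat h^T\tilde H\hat h-u^T\hat h+C\varepsilon+o(1). \tag{A.5}$$

The inequality $(\varphi-\xi)^2\ge0$ is equivalent to $\xi^2\le\varphi^2+2\chi$. Together with (A.3), it gives

$$E_X\langle\pi^\circ,\xi^2\rangle\le R+C\varepsilon+2E_X\langle\pi^\circ,\chi\rangle+o(1). \tag{A.6}$$

The left side equals $E_X\{a^TV(\pi^\circ)a\}$, where $a=V^{-1}\tilde D\hat h$. Note that $|a|\le C$ and $|a-a_V|\le C\Delta+o(1)$, where $\Delta=|\hat h-\tilde H^{-1}u|$. By Lemma 1(b), the left side of (A.6) is at least $\sigma^2(V,P)-C\varepsilon-C\Delta-o(1)$. Moreover, $|\hat h^T\tilde H\hat h-u^T\hat h|\le C\Delta$. Combining these facts with (A.5) and (A.6),

$$\sigma^2(V,P)\le R+2E_X\langle\pi^\circ-\pi,\chi\rangle+C\varepsilon+C\Delta+o(1). \tag{A.7}$$

*Part 4: the update is unbiased and has bounded second moment.* Put $\hat\chi=\xi(\xi-\hat\varphi)$. Given $\tau$, each replicate is a sample of size $n-1$ from $P_\tau$. Hence $E\hat\varphi_j(x)=\varphi_j(x)-\varphi_1(x)$. The vectors $\pi^\circ$ and $\pi$ have the same mean $\tilde\mu$, so $\langle\pi^\circ-\pi,\xi\rangle=0$ and the term $\varphi_1(x)$ drops out:

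$$E\langle\pi^\circ-\pi,\hat\chi\rangle=\langle\pi^\circ-\pi,\chi\rangle. \tag{A.8}$$

For the second moment, fix $\tau$ and let $W$ be the pool. Average $\bar\psi(Z,W_S)$ over all subsets $S$ of size $n-1$, where $Z=(x,y)$ is the added subject. The result is a term free of $Z$ plus

$$U(Z,W)=\sum_{k=0}^{n-1}\frac{\binom{n-1}k}{\binom{2n}k}\sum_{|S'|=k}\psi^{(k+1)}(Z,W_{S'}).$$

We have $\binom{n-1}k/\binom{2n}k\le2^{-k}$ and $n\binom{n-1}k=(k+1)\binom n{k+1}$. For an independent $Z\sim P_\tau$, orthogonality and (A.2) therefore give

$$nE\,U(Z,W)^2\le\sum_{k=0}^{n-1}(k+1)2^{-k}\binom n{k+1}\|\psi^{(k+1)}\|^2\le B^2. \tag{A.9}$$

Given $\tau$, $W$ and the points $Y^{(j)}$, the quantity $\hat\varphi_j(x)$ has mean
$$\sqrt n\,\big[U\{(x,Y^{(j)}),W\}-U\{(x,Y^{(1)}),W\}\big]$$
and variance at most $4B^2$. For large $p$, Lemma 1(a) gives $\nu_j\le2c^{-1}P_\tau(\cdot\mid x)$. So (A.9) implies $E\,E_X\hat\varphi_j^2\le4B^2+8B^2/c$, and hence

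$$E\,E_X|\hat\chi|^2\le G. \tag{A.10}$$

*Part 5: summing over the rounds.* The vector $\pi^\circ(x)$ lies in $\mathcal Q(x)$ and is the same in every round. Projection on a convex set does not increase distances, so (2.8) gives, for every $x$,

$$|\pi_{l+1}-\pi^\circ|^2\le|\pi_l-\pi^\circ|^2-2\gamma\langle\pi^\circ-\pi_l,\hat\chi_l\rangle+\gamma^2|\hat\chi_l|^2 .$$

Sum over $l$, use $|\pi_1-\pi^\circ|^2\le2$, and take expectations. By (A.8) and (A.10),

$$\frac1M\sum_{l=1}^ME\,E_X\langle\pi^\circ-\pi_l,\chi_l\rangle\le\frac{2+\gamma^2MG}{2\gamma M}=\Big(\frac{2G}M\Big)^{1/2}\le\varepsilon .$$

Finally, $\hat H_l$ is an average of $n$ bounded independent matrices with mean $\tilde H_l\succeq\{(C_0\Lambda)^{-1}-o(1)\}I$. Chebyshev's inequality gives $E\Delta_l=o(1)$. Averaging (A.7) over $l$ yields $E\sigma^2(\hat V,P)\le R+C\varepsilon+o(1)$. □

**Proof of Theorem 2.** (i) Fix $K$, let $(P',\beta')\in\mathcal N_{n,K}(P)$, and let $n_1=o(n)$ be the training size. For a sample of size $k$, the likelihood ratio of $P'$ to $P$ has second moment at most $e^{K^2k/n}$. Taking $k=n$ shows that (C3) continues to hold under $P'$, with $\beta'$ in place of $\beta$. Taking $k=n_1$ shows that the laws of the training sample under $P$ and $P'$ are at total variation distance $o(1)$.

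Condition on $\hat V$, and let $D'$, $\mu'$ and $a'_{\hat V}$ be computed under $P'$. A first-order expansion of $\tilde D$ and the uniform continuity of $g''$ on compact sets give
$$\sum_i(\tilde D_i-D'_i)^T\hat V_i^{-1}(Y_i-\mu'_i)=o_{P'}(\sqrt n).$$
Expanding $\tilde\mu$ in (2.3), we obtain

$$\sqrt n(\hat\beta_1-\beta_1')=\frac{\sqrt n}{n-n_1}\sum_ia'_{\hat V}(X_i)^T(Y_i-\mu_i')+o_{P'}(1),$$

uniformly in $P$, $P'$ and $\hat V$. The leading term has conditional second moment $\sigma^2(\hat V,P')+o(1)=\sigma^2(\hat V,P)+o(1)$. The loss in (2.2) is bounded and Lipschitz, so the remainder contributes $o(1)$. Since $\sigma^2(\hat V,P)$ is bounded, its expectation changes by $o(1)$ when the training law $P'$ is replaced by $P$. This proves (i).

(ii) Apply Theorem 1 to a polynomial $T$. The resulting learner is polynomial, and $Kn\le n'$ for large $p$. Letting $\varepsilon\to0$ gives the first inequality. The second is part (i) at sample size $n'$. □

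**Proof of Corollary 1.** Since $E(a_V^TD)=u^T$, we have $E(a_V^T\Sigma a_\Sigma)=u^TH_\Sigma^{-1}u=\sigma_*^2(P)$. Therefore

$$\sigma^2(V,P)-\sigma_*^2(P)=E\{(a_V-a_\Sigma)^T\Sigma(a_V-a_\Sigma)\}.$$

The eigenvalues of $\Sigma$ are bounded above and away from zero. The two assertions now follow from Theorem 1 and Theorem 2(i). □

**Proof of Corollary 2.** Enumerate all programs, and let $k$ be the integer part of $\min(q_p,n'/n,n)^{1/2}$. Give each of the first $k$ programs the same $kn$ subjects, and allow it $p^k$ steps for training and for each evaluation. Replace its output by $I$ whenever it fails to return a symmetric matrix with eigenvalues in $[\Lambda^{-1},\Lambda]$.

Estimate the $k$ sandwich variances on $n$ further subjects, using the empirical version of (2.1) with squared residuals at the preliminary estimate. Keep the candidate with the smallest estimate. By (C2) and Chebyshev's inequality, the probability that any of the $O(k)$ averages involved is in error by more than a fixed amount is $O(k/n)=o(1)$. By (C3), the effect of the preliminary estimate is $o_P(1)$, uniformly over the candidates. So the chosen candidate has sandwich variance within $o_P(1)$ of the smallest.

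This learner uses $(k+1)n=o(n')$ subjects. The total time, including (2.3), is $p^{O(k)}\le p^{q_p}$ for large $p$. For fixed $T$ and $\varepsilon$, the learner of Theorem 1 is eventually among the candidates and within its limits on time and subjects. Theorem 2(i) completes the proof. □

**Proof of Theorem 3.** Write $\mathsf C(r)$ for the $2\times2$ correlation matrix with off-diagonal entry $r$, and $x_j=(x_{1j},x_{2j})^T$. In model (3.2),
$$D=\tfrac\kappa4\,x_{j_0},\qquad \Sigma=\tfrac\kappa4\,\mathsf C\{r_\omega(z)\},\qquad \operatorname{tr}\mathsf C(r)^{-1}=\frac2{1-r^2}.$$
Let $P_\omega$ be the law of the observed data under $F_\omega$. Let $P_0$ be the law under $F_0$, which has constant correlation $\rho$.

*Two working correlations.* The first is $\hat r\equiv\rho$. For the second, choose $n_1=o(n)$ with $\log|\Omega_p|=o(n_1)$. Since $E(w_1w_2\mid z)=\kappa r_\omega(z)$, we fit $\omega$ by least squares on $n_1$ subjects and put $\hat r=r_{\hat\omega}$. Hoeffding's inequality and a union bound over $\Omega_p$ give $E(\hat r-r_\omega)^2\to0$.

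Let $I=I_0$ for the first choice and $I=I_*$ for the second. In both cases

$$\tfrac14E\operatorname{tr}\mathsf C(\hat r)^{-1}\to I,\qquad \tfrac14E\operatorname{tr}\{\mathsf C(\hat r)^{-2}\mathsf C(r_\omega)\}\to I, \tag{A.11}$$

in probability given the training sample. For the first choice this follows from $Er_\omega=\rho$.

*(i) Upper bounds.* Conditions (C1) and (C2) are immediate. For (C3), select the $j$ that maximizes $|\sum_ix_{ij}^Tw_i|$, and estimate $\tanh(b/2)$ by the average of $x_{ij}^Tw_i/2$. This is consistent for selection because $\log p=o(n)$, and it has the root-$n$ rate.

By (A.11), the working covariance $(\kappa/4)\mathsf C(\hat r)$ has sandwich variance tending to $1/(\kappa I)$. Theorem 2(i) gives both upper bounds.

*(i) Lower bounds.* Let $\mu_\tau$ be the mean at coefficient $b+\tau n^{-1/2}$. For $Q=P_0$ or $Q=P_\omega$, with conditional covariance $\Sigma_Q$, put

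$$\delta_\tau^Q(y\mid X)=Q(y\mid X)(y-\mu)^T\Sigma_Q^{-1}(\mu_\tau-\mu).$$

The laws $Q+\delta_\tau^Q$ have mean $\mu_\tau$. They form a smooth one-parameter family with Fisher information $\kappa I$, where $I=I_0$ for $P_0$ and $I=I_*$ for $P_\omega$. The likelihood depends only on $x_1$, $Y$ and the correlation, whose joint law does not vary with $p$. The remaining data act as external randomization.

We use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). For any sequence of estimators and any $K_0,\epsilon>0$, it provides a finite set of values $\tau$ such that

$$\liminf\max_\tau E_{Q+\delta^Q_\tau}\min\{n(T-b-\tau n^{-1/2})^2,K_0\}\ge E\min\{Z^2/(\kappa I),K_0\}-\epsilon, \tag{A.12}$$

where $Z\sim N(0,1)$. By continuity in total variation, the values $\tau$ may be taken rational. With $Q=P_\omega$, letting $K_0\to\infty$ and $\epsilon\to0$ proves the unrestricted lower bound.

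Now let $T$ be polynomial, and fix one of the values $\tau$ given by (A.12) for $Q=P_0$. Given $n$ pairs $(z,\ell)$, draw $x$, and then draw $Y$ from the sum of (3.2) and $\delta_\tau^{P_0}$. For large $p$ this sum is a probability law, and it can be sampled without knowing $\omega$.

Because (3.2) is affine in $\ell$, the simulated subjects have law $P_\omega+\delta_\tau^{P_0}$ under $F_\omega$, and law $P_0+\delta_\tau^{P_0}$ under $F_0$. The former law, with coefficient $b+\tau n^{-1/2}$, belongs to $\mathcal N_{n,K}(P_\omega)$ for a constant $K\ge K_0$.

Run $T$, and accept with probability equal to its truncated loss divided by $K_0$. By (H2), the expected loss averaged over $\omega$ differs by $o(1)$ from the expected loss under $F_0$. This holds for each of the finitely many $\tau$. Hence $\liminf_p\sup_\omega R_{n,K}(T,P_\omega)$ is at least the right side of (A.12) with $I=I_0$. It follows that $v_{\rm all}(n)\ge1/(\kappa I_0)$.

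*(ii) Upper bounds.* By (H1), $b\to0$. On the subjects not used for training, put
$$S_j=\sum_ix_{ij}^T\mathsf C(\hat r_i)^{-1}w_i,$$
and select the $j$ with the largest $|S_j|$. By (A.11),
$$S_{j_0}=2nbI\{1+o_P(1)\}+O_P(\sqrt n).$$

For $j\ne j_0$, given $\hat r$, the $z_i$ and the $w_i$, the statistic $S_j$ is a weighted sum of independent signs. Its squared weights sum to $4nI\{1+o_P(1)\}$. Hoeffding's inequality gives
$$\max_{j\ne j_0}|S_j|\le\{1+o_P(1)\}(8nI\log p)^{1/2}.$$
The rule therefore succeeds if $\vartheta I>2$.

*(ii) Lower bounds.* First suppose that the correlation function is known, and equals $\rho$ or $r_\omega$. Let $Q_j$ be the law of the sample when $j_0=j$, and let $Q_0$ be its law when $b=0$. At $b=0$, the score of one subject in (3.2) is $x_j^T\mathsf C(r)^{-1}w/2$, which has variance $I$. The probabilities are smooth in $b$ and bounded away from zero. Hence, under $Q_j$, the variable $\log(dQ_j/dQ_0)$ has mean $\{1+o(1)\}(\vartheta I/2)\log p$ and variance $O(\log p)$.

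If $\vartheta I<2$, choose $\epsilon>0$ with $\vartheta I/2<1-\epsilon$. For any rule $\hat\jmath$, Chebyshev's inequality gives

$$\frac1p\sum_jQ_j(\hat\jmath=j)\le\frac1p\sum_jQ_j\Big(\frac{dQ_j}{dQ_0}>p^{1-\epsilon}\Big)+p^{-\epsilon}\sum_jQ_0(\hat\jmath=j)\to0. \tag{A.13}$$

With correlation $r_\omega$, this is the unrestricted lower bound.

For a polynomial rule, take $n$ pairs $(z,\ell)$, draw $j_0$ uniformly, simulate (3.2), and accept if the rule returns $j_0$. Under $F_0$, the acceptance probability tends to zero by (A.13) with $I=I_0$. By (H2), the success probability averaged over $(j_0,\omega)$ also tends to zero, and so does its minimum. □
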